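\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IA}{I^A_{OPT}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\qee}{\hfill$\lozenge$}

\title{Online Ad Assignment with a Strategic Ad Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A publisher of display ads can give each impression to a contracted advertiser or auction it at an ad exchange.
Dvo\v{r}\'ak and Henzinger gave an online algorithm that earns at least $R_\alpha+cR_A$. Here $R_\alpha$ and $R_A$ are the revenues of the offline optimum from the exchange and from the contracts, and $c$ tends to $1-1/e$ for large contracts.
Their reserve prices depend on earlier sales, so a buyer who stays in the market can manipulate them.
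We determine, up to constant factors in the coefficient of $R_A$, what remains of this guarantee for randomized strategyproof mechanisms. The buyers have arbitrary additive values and bid on impressions as they arrive.
The answer depends on which bid the optimum is credited with for a sale.
(a) For the third-highest bid, expected revenue $R_\alpha+R_A/4$ is achievable.
(b) For the second-highest bid and arbitrarily many buyers, the best guarantee for small $\eps>0$ is $(1-\eps)R_\alpha+\Theta(1/\sqrt{\log(1/\eps)})\,R_A$.
(c) For the highest bid, with welfare as the objective, it is $(1-\eps)R_\alpha+\Theta(\eps^{1/3})\,R_A$.
Moreover, for the $k$-th highest bid we recover the original revenue guarantee up to a factor $1-O(2^{-k/5})$.
\end{abstract}

\section{Introduction}
Publishers sell display ads through two channels. Long-term contracts fix how many impressions an advertiser pays for, while ad exchanges auction single impressions in real time. For every page view the publisher has to weigh the bids at the exchange against the needs of its contracts, without knowing which page views will follow.

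Dvo\v{r}\'ak and Henzinger~\cite{DH} showed that this uncertainty need not cost anything on the exchange side. If advertiser $a$ pays for at most $n_a$ impressions, their online algorithm earns at least
\begin{equation}\label{eq:DH}
 R_\alpha(OPT)+\sum_{a}c_a\,R_a(OPT),\qquad c_a=1-\Big(\frac{n_a}{n_a+1}\Big)^{n_a},
\end{equation}
where $R_\alpha(OPT)$ and $R_a(OPT)$ are the revenues of the offline optimum from the exchange and from $a$. Because of the coefficient $1$, the loss is bounded in terms of the contracts alone, however large the exchange business is.

This result treats the bids as given. However, the buyers at an exchange take part in many auctions, and the reserve prices of~\cite{DH} fall as the contracts fill up. A buyer can therefore pass on one impression in order to get many later ones cheaply. We ask whether a guarantee like~\eqref{eq:DH} can be obtained by a mechanism that cannot be manipulated.

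We study this question in the following \emph{Online Ad Assignment Problem with a Strategic Ad Exchange}.
There is a set $A$ of contracted advertisers and a finite, nonempty set of \emph{buyers} at the exchange $\alpha$. Pages arrive one by one. Each page is a set of impressions, and we number the impressions $1,2,\dots$ in order of arrival. When a page arrives, the publisher learns the weights $w_{i,a}\ge0$ of its impressions and collects the buyers' bids for them. Before the next page arrives, each impression has to be sold to a buyer, assigned to an advertiser, or discarded. No advertiser may get two impressions of the same page. There is free disposal~\cite{FKMMP}, i.e., advertiser $a$ pays the sum of the $n_a$ largest weights assigned to it.

Buyer $j$ has a private value $v_{i,j}\ge 0$ for impression $i$. Its utility is the total value of the impressions it gets minus its total payment. Weights and values are fixed in advance by an adversary. A mechanism is \emph{strategyproof} if, for all sequences of pages and all fixed bids of the other buyers, truthful bidding maximizes a buyer's expected utility and makes it nonnegative. The \emph{revenue} is the sum of all payments. The \emph{welfare} is the revenue from the contracts plus the buyers' values for what they get.

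We call the $k$-th highest value for $i$ its \emph{$k$-th price} and write $v_i^{(k)}$ for it (it is $0$ if there are fewer than $k$ buyers). Let $OPT$ be an optimal offline assignment when the exchange pays $w_{i,\alpha}=v_i^{(k)}$ for impression $i$, and let $R_A=\sum_{a\in A}R_a$. For $\lambda,\gamma\in[0,1]$, a mechanism is \emph{$(\lambda,\gamma)$-competitive for $k$-th prices} if under truthful bidding its expected revenue is always at least
\[
 \lambda\, R_\alpha(OPT)+\gamma\, R_A(OPT).
\]
It is \emph{$(\lambda,\gamma)$-competitive for welfare} if its expected welfare satisfies this bound with $k=1$. Second prices are the natural benchmark for revenue, as they are what second-price auctions without a reserve would earn. If incentives are ignored, then \eqref{eq:DH} gives $\lambda=1$ and $\gamma\ge1/2$ for each of these benchmarks. We show that for strategyproof mechanisms they behave very differently.
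\begin{enumerate}
\item[(1)] For third prices there is a $(1,1/4)$-competitive mechanism.
\item[(2)] For second prices, arbitrarily many buyers and $\lambda=1-\eps$, the best possible $\gamma$ is $\Theta(1/\sqrt{\log(1/\eps)})$ as $\eps\to0$.
\item[(3)] For welfare and $\lambda=1-\eps$, the best possible $\gamma$ is $\Theta(\eps^{1/3})$ as $\eps\to0$.
\item[(4)] For $k$-th prices, a fraction $1-2^{1-k/5}$ of the bound~\eqref{eq:DH} is achievable.
\item[(5)] With one impression per page, there is a mechanism whose ordinary competitive ratio, both for second prices and for welfare, is at least $2-\sqrt2-o(1)\approx0.586$ as all $n_a$ grow.
\end{enumerate}
By (1) and (2), \emph{$\lambda=1$ can be combined with a constant $\gamma>0$, independent of the number of buyers, exactly when $k\ge3$.}

Our mechanisms are randomized, run in polynomial time, and are strategyproof for every outcome of their coin flips. Those in (1)--(4) work for all capacities and any number of slots per page. The impossibility results in (2) and (3) apply to all randomized strategyproof mechanisms in the above model, including those that compute payments at the very end. They need only one advertiser, of any given capacity. We have not optimized the constant factors in (2) and (3).

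\paragraph{Techniques}
Strategyproofness forces the prices offered to a buyer to be independent of that buyer's earlier bids. In particular they cannot be read off the true state of the contracts. We instead compute, for each buyer, an \emph{opportunity cost} from an offline assignment problem that involves only the bids of the others. Different buyers then see different states. As opportunity costs are monotone in the bids, all these states lie between two common extremes, and the task is to pay for the gap between the extremes. For third prices, the difference between the second and the third bid pays for it. For second prices we use a lottery between a slightly raised price and no sale. This lottery is free unless the two highest bids are close, and in that case all buyers see nearly the same bid. The matching impossibility result draws the bids from a reweighted Poisson process. It compares an instance in which every buyer bids once with an instance that has one additional long-lived buyer.

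\paragraph{Further Related Work}
Balseiro et al.~\cite{BFMM} and Abolhassani et al.~\cite{AENSTT} optimize contracts and exchange jointly when the exchange bids are drawn from a distribution. They do not consider buyers who plan across auctions. Such buyers have been studied for sellers who want to learn a reserve price~\cite{ARS,Drutsa,KN}. In particular, Kanoria and Nazerzadeh~\cite{KN} compute each buyer's reserve from the past bids of the others. We use the same principle, but our seller has to track a state under adversarial values rather than learn a distribution. Truthful auctions for items that arrive online are also considered in~\cite{BBR,DPZ}, and repeated auctions with adversarial values in~\cite{BSW}, in each case without contracts.

Benchmarks that ignore the highest bids, and the random sampling of bidders used in (4), come from competitive auctions~\cite{GHKSW}. We also use the submodularity of assignment and flow values~\cite{Shapley,GP} and the standard tools of Myerson and Rochet~\cite{Myerson,Rochet}. The exponential tail in our second mechanism plays the same role as in differential privacy~\cite{MT}. The accounting by weight levels in (5) follows~\cite{DHKMY}.

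\paragraph{Structure of the paper}
Section~\ref{sec:third} shows how the reserve prices of~\cite{DH} can be manipulated, introduces opportunity costs, and gives the mechanism for third prices. Section~\ref{sec:second} refines it for second prices, and Section~\ref{sec:lower} proves that the resulting trade-off is tight. Section~\ref{sec:welfare} treats welfare. Sections~\ref{sec:thick} and~\ref{sec:plain} contain results (4) and (5).

\section{A Simple Mechanism for Third Prices}\label{sec:third}
For $n_a=1$, the reserve price of~\cite{DH} is half of the amount by which the impression would raise the contract revenue. Using it in second-price auctions is not strategyproof.

\begin{example}
Let $A=\{a\}$ and $n_a=1$, and let there be $T+1$ impressions of weight $2$, each on its own page. The reserve price is $1$ until an impression remains unsold, and $0$ afterwards. A single buyer has value $T$ for the first impression and $2T$ for each of the others. If it bids truthfully, it pays $T+1$. If it passes on the first impression, it loses a value of $T$ and pays nothing, which is better. The revenue then drops from $T+1$ to $2$. The welfare drops by $T-2$, although the whole contract is worth only $2$.\qee
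\end{example}

Algorithms~\ref{alg:third}--\ref{alg:welfare} below have a common form. They treat the impressions one at a time and offer impression $i$ to its highest bidder $j$, breaking ties in a fixed order. The price is at least the highest competing bid and may be $\infty$. It is computed from the weights, the coin flips, and the bids of the buyers \emph{other than $j$}. If the bid of $j$ is below the price, the impression is \emph{kept}. Every such mechanism is strategyproof for each outcome of the coin flips. Indeed, the price that a buyer would be offered does not depend on any of its bids, and it is the highest bidder whenever it bids more than this price. From now on we identify bids with values.

Kept impressions are assigned greedily, to the advertiser whose payment increases most. If an advertiser collects several impressions of one page, only the heaviest counts, and the others are discarded at the end of the page. Let $g_i$ be the increase that keeping $i$ would yield, and let $G$ be the final contract revenue. Let $q_i$ be the probability that $i$ is kept, given the coin flips for all earlier impressions. These coin flips determine $g_i$, so
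\begin{equation}\label{eq:G}
 \E\, G=\E\sum_i q_i g_i .
\end{equation}

We next define opportunity costs. An \emph{offer} consists of a page, a weight for each advertiser, and a cost in $[0,\infty]$. For a set $X$ of offers, consider the partial assignments of $X$ in which each $a$ gets at most $n_a$ offers, and at most one from each page. Let $\Psi(X)$ be the largest total weight minus total cost of the assigned offers. We write $\Psi(e\mid X)=\Psi(X\cup\{e\})-\Psi(X)$.

For a cost vector $y$, let $X_i(y)$ consist of the impressions $1,\dots,i$ with costs $y_1,\dots,y_i$. Let $i^0$ be a separate copy of impression $i$ with cost $0$. The \emph{opportunity cost} of $i$ is
\[
 m_i(y)=\Psi\big(i^0\mid X_{i-1}(y)\big).
\]
It depends on $y$ only through $y_1,\dots,y_{i-1}$, and it can be computed by solving two flow problems.

\begin{algorithm}[t]
\caption{}\label{alg:third}
\smallskip
For each impression $i$, with highest bidder $j$:
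\begin{enumerate}
\item For $t<i$ let $y_t$ be four times the second-highest bid for $t$ among the buyers other than $j$. Compute $m=m_i(y)$.
\item Draw $r$ uniformly from $[0,m/4]$.
\item Offer the price $v_i^{(2)}$ if $v_i^{(2)}\ge r$, and the price $\infty$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:third}
Algorithm~\ref{alg:third} is strategyproof and $(1,1/4)$-competitive for third prices.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:third}}
The first lemma is classical~\cite{Shapley,GP}. We include the short proof.

\begin{lemma}\label{lem:sub}
The function $\Psi$ is monotone and submodular.
\end{lemma}
\begin{proof}
Monotonicity is clear. Build a network with unit-capacity arcs from a source to each offer, from each offer to the pairs $(a,\text{its page})$, and from each such pair to $a$. Add an arc of capacity $n_a$ from each $a$ back to the source. The arcs leaving an offer are weighted by its weights minus its cost, and offers of infinite cost are omitted. Then $\Psi(X)$ is the maximum weight of an integral circulation that uses only offers in $X$.

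Let $f$ be optimal for $X\cup\{e,e'\}$ and $f'$ for $X$. Decompose $f-f'$ into unit flows along simple cycles that agree in sign with $f-f'$ on every arc. A simple cycle leaves the source at most once, so none of them uses both the source arc of $e$ and that of $e'$. Add the cycle that uses the source arc of $e$, if there is one, to $f'$, and subtract it from $f$. This gives feasible circulations for $X\cup\{e\}$ and $X\cup\{e'\}$ with the same total weight as $f$ and $f'$.
\end{proof}

The next lemma relates opportunity costs to the greedy assignment. It does not assume any connection between the costs and the set of kept impressions. We write $x^+=\max\{x,0\}$, and $\IA$ for the impressions that $OPT$ assigns to advertisers.

\begin{lemma}\label{lem:main}
For every cost vector $y$ and every set of kept impressions, the following holds with $m_i=m_i(y)$.
\begin{enumerate}
\item[(a)] $m_i(y)$ is nondecreasing in every coordinate of $y$.
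\item[(b)] $\sum_i(m_i-y_i)^+\ge R_A(OPT)-\sum_{i\in\IA}y_i$.
\item[(c)] $\sum_i(m_i-\max\{y_i,g_i\})^+\le G$.
\item[(d)] $R_A(OPT)\le G+\sum_i(\min\{m_i,g_i\}-y_i)^+ +\sum_{i\in\IA}\min\{m_i,g_i\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding impression $t$ with cost $y_t$ to a set $X$ raises $\Psi$ by $(\Psi(t^0\mid X)-y_t)^+$. We use this repeatedly.

For (a), fix $t<i$ and let $X$ be $X_{i-1}(y)$ without $t$. Put $p=\Psi(t^0\mid X)$ and $p'=\Psi(t^0\mid X\cup\{i^0\})$. Then
\[
 m_i=\Psi(i^0\mid X)+(p'-y_t)^+-(p-y_t)^+ .
\]
This is nondecreasing in $y_t$, because $p'\le p$ by Lemma~\ref{lem:sub}.

Now let $X$ consist of all impressions, with costs $y$. Adding them in order gives $\Psi(X)=\sum_i(m_i-y_i)^+$, which implies (b).

Let $D$ contain a copy of each kept impression, with cost $0$ and with weight $0$ for all advertisers except the one chosen greedily. Then $\Psi(D)=G$, and $g_i$ is the marginal value of $i^0$ with respect to the part of $D$ that precedes $i$. By Lemma~\ref{lem:sub}, the marginal value of $i^0$ with respect to any superset of $D\cup X_{i-1}(y)$ is at most $\min\{m_i,g_i\}$. Adding $X$ to $D$ in order thus gives
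\begin{equation}\label{eq:XD}
 \sum_i(m_i-y_i)^+=\Psi(X)\le\Psi(X\cup D)\le G+\sum_i(\min\{m_i,g_i\}-y_i)^+ .
\end{equation}
This yields (c), as $(m-y)^+-(\min\{m,g\}-y)^+=(m-\max\{y,g\})^+$.

Finally, add the offers $i^0$ with $i\in\IA$ to $X\cup D$. Each raises $\Psi$ by at most $\min\{m_i,g_i\}$, and the final value is at least $R_A(OPT)$. Together with~\eqref{eq:XD} this proves (d).
\end{proof}

We will apply part (c) through the following inequality. If $0<m\le m_i(y)$, then
\begin{equation}\label{eq:prod}
 (1-y_i/m)^+\,(m-g_i)^+\le\big(m_i(y)-\max\{y_i,g_i\}\big)^+ ,
\end{equation}
since the left side is at most $(m-y_i)^+$ and at most $(m-g_i)^+$.

We can now analyze Algorithm~\ref{alg:third}. Let $\underline y_t=4v_t^{(3)}$ and $\overline y_t=4v_t^{(2)}$. Whichever buyer is left out, the costs in Step~1 lie between $\underline y$ and $\overline y$. By Lemma~\ref{lem:main}(a), the value $m$ computed for impression $i$ satisfies $m_i(\underline y)\le m\le m_i(\overline y)$.

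The impression is kept with probability $q_i=(1-\overline y_i/m)^+$, where $q_i=0$ if $m=0$. Put $d_i=q_im=(m-\overline y_i)^+$, which is not random. By~\eqref{eq:prod},
\[
 d_i\le q_ig_i+q_i(m-g_i)^+\le q_ig_i+\big(m_i(\overline y)-\max\{\overline y_i,g_i\}\big)^+ .
\]
Hence \eqref{eq:G} and Lemma~\ref{lem:main}(c) give $\sum_id_i\le2\,\E\, G$. Moreover $q_iv_i^{(2)}\le d_i/4$, since $q_i>0$ only if $v_i^{(2)}<m/4$. The expected revenue is therefore
\begin{align*}
 \E\, G+\sum_i(1-q_i)v_i^{(2)}
 &\ge\sum_i\Big(v_i^{(2)}+\frac{d_i}{4}\Big)
 \ge\sum_i\max\Big\{v_i^{(3)},\frac{m_i(\underline y)}{4}\Big\}\\
 &=\sum_iv_i^{(3)}+\frac14\sum_i\big(m_i(\underline y)-\underline y_i\big)^+ .
\end{align*}
By Lemma~\ref{lem:main}(b) this is at least $R_\alpha(OPT)+R_A(OPT)/4$, and Theorem~\ref{thm:third} follows.

\section{A Mechanism for Second Prices}\label{sec:second}
Against second prices there is no gap between the price we charge and the price in the benchmark. We now compute the costs from the \emph{highest} bid of the other buyers. This is the second price in the view of the highest bidder, and the first price in the view of everyone else. The danger is that we give up sales for the same contract again and again, each time with a new highest bidder whose view shows no sign of the earlier occasions.

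Algorithm~\ref{alg:second} avoids this in two ways. It keeps an impression only as part of a lottery that preserves the expected payment whenever the first price is sufficiently above the second. It also perturbs the costs, so that close bids have comparable effects on the opportunity costs.

For $0<\eps\le e^{-2}$ let $\rho=1/\ln(1/\eps)\le1/2$ and $\eta=\sqrt\rho/16$, and define
\[
 \kappa(\sigma)=\begin{cases}1-\sigma&0\le\sigma\le1-\rho,\\ \rho\, e^{-(\sigma-1+\rho)/\rho}&\sigma>1-\rho.\end{cases}
\]
This function is decreasing, convex and continuously differentiable, and it satisfies $\kappa(\sigma)=\int_\sigma^\infty(\theta-\sigma)\kappa''(\theta)\,d\theta$. Hence $\theta\kappa''(\theta)$ is a probability density, and a random $\theta$ with this density satisfies
\begin{equation}\label{eq:theta}
 \E\,(1-\sigma/\theta)^+=\kappa(\sigma).
\end{equation}

\begin{algorithm}[t]
\caption{}\label{alg:second}
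\smallskip
For each impression $i$, with highest bidder $j$:
\begin{enumerate}
\item For each marked $t<i$ let $y_t$ be the highest bid for $t$ among the buyers other than $j$, divided by $\eta\theta_t$. For unmarked $t<i$ let $y_t=\infty$. Compute $m=m_i(y)$.
\item If $m=0$, offer the price $v_i^{(2)}$. Otherwise let $\sigma=v_i^{(2)}/(\eta m)$. Let $\tau=\max\{\sigma+\rho,1/2\}$ if $\sigma\le2$, and $\tau=\infty$ if $\sigma>2$. Offer
\begin{enumerate}
\item the price $v_i^{(2)}$ with probability $1-\kappa(\sigma)$,
\item the price $\tau\eta m$ with probability $\kappa(\sigma)\,\sigma/\tau$,
\item the price $\infty$ with probability $\kappa(\sigma)(1-\sigma/\tau)$.
\end{enumerate}
\item Independently, mark $i$ with probability $16\eta$ and draw $\theta_i$ with density $\theta\kappa''(\theta)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:second}
For $0<\eps\le e^{-2}$, Algorithm~\ref{alg:second} is strategyproof and $(1-\eps,\gamma)$-competitive for second prices, where $\gamma=1/\big(80\sqrt{\ln(1/\eps)}\big)$.
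\end{theorem}

\subsection{Proof of Theorem~\ref{thm:second}}
For marked $t$ let $\underline y_t=v_t^{(2)}/(\eta\theta_t)$ and $\overline y_t=v_t^{(1)}/(\eta\theta_t)$, and let both be $\infty$ for unmarked $t$. As before, $m_i(\underline y)\le m\le m_i(\overline y)$.

When we consider impression $i$, we fix the coin flips for all earlier impressions and write $\E_i$ for the conditional expectation. This fixes $m$, $\sigma$, $g_i$, $m_i(\underline y)$ and $m_i(\overline y)$. An impression with $m=0$ is sold at its second price and has $m_i(\underline y)=0$. It adds nothing to the quantities bounded below, so we assume $m>0$. Let $W=\sum_iv_i^{(2)}$.

\begin{lemma}\label{lem:pay}
The expected total payment of the buyers is at least $(1-\eps)W-\frac12\E\, G$.
\end{lemma}
\begin{proof}
Let $\ell_i$ be $v_i^{(2)}$ minus the conditional expected payment for $i$. If $v_i^{(1)}\ge\tau\eta m$, then the price in Step~2(b) is accepted and $\ell_i=0$. Otherwise $q_i=\kappa(\sigma)$ and $\ell_i=\kappa(\sigma)v_i^{(2)}$, and there are two cases.
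\begin{enumerate}
\item If $\sigma>2$, then $\kappa(\sigma)\le e^{-1/\rho}=\eps$, and so $\ell_i\le\eps v_i^{(2)}$.
\item If $\sigma\le2$, then $v_i^{(2)}\le2\eta m$, and so
\[
 \ell_i\le2\eta\, q_ig_i+2\eta\,\kappa(\sigma)(m-g_i)^+ .
\]
We have $\kappa(\tau)\ge\kappa(\sigma)/e$, because $-\kappa'/\kappa\le1/\rho$ everywhere and $\kappa(1/2)=1/2$. As $v_i^{(1)}<\tau\eta m$, equation~\eqref{eq:theta} gives
\[
 \E_i(1-\overline y_i/m)^+=16\eta\,\kappa\big(v_i^{(1)}/(\eta m)\big)\ge16\eta\,\kappa(\sigma)/e .
\]
With~\eqref{eq:prod} we obtain
\[
 \ell_i\le2\eta\, q_ig_i+\frac e8\,\E_i\big(m_i(\overline y)-\max\{\overline y_i,g_i\}\big)^+ .
\]
\end{enumerate}
By~\eqref{eq:G} and Lemma~\ref{lem:main}(c), $\E\sum_i\ell_i\le\eps W+(2\eta+e/8)\,\E\, G$. Finally, $2\eta+e/8\le(1+e)/8<1/2$.
\end{proof}

\begin{lemma}\label{lem:contract}
$\sqrt\rho\;R_A(OPT)\le6\,\E\, G+64\sum_{i\in\IA}v_i^{(2)}$.
\end{lemma}
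\begin{proof}
We have $q_i\ge\kappa(\sigma)(1-\sigma/\tau)$. Thus $q_i\ge\rho\,\kappa(\sigma)/3$ always, and $q_i\ge3/8$ if $\sigma\le1/4$. We bound the two sums in Lemma~\ref{lem:main}(d) for the costs $\underline y$. For the first sum, $m_i(\underline y)\le m$ and~\eqref{eq:theta} give
\[
 \E_i\big(\min\{m_i(\underline y),g_i\}-\underline y_i\big)^+\le g_i\,\E_i(1-\underline y_i/m)^+=\sqrt\rho\,\kappa(\sigma)g_i\le\frac3{\sqrt\rho}\,q_ig_i .
\]
For the second sum, either $\sigma>1/4$ and so $m<4v_i^{(2)}/\eta$, or $q_i\ge3/8$. In both cases
\[
 \min\{m_i(\underline y),g_i\}\le\frac{64}{\sqrt\rho}\,v_i^{(2)}+\frac83\,q_ig_i .
\]
Now take expectations, use~\eqref{eq:G}, and note that $1+8/3+3/\sqrt\rho\le6/\sqrt\rho$.
\end{proof}

Since $\gamma=\sqrt\rho/80$ and $64/80\le1-\eps$, Lemma~\ref{lem:contract} implies
\[
 \gamma\,R_A(OPT)\le\tfrac12\E\, G+(1-\eps)\sum_{i\in\IA}v_i^{(2)} .
\]
By Lemma~\ref{lem:pay} the expected revenue is at least $(1-\eps)W+\frac12\E\, G$. It is therefore at least $(1-\eps)R_\alpha(OPT)+\gamma R_A(OPT)$, which proves Theorem~\ref{thm:second}.

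\section{A Matching Impossibility Result for Second Prices}\label{sec:lower}
A general mechanism need not have the form used so far. It may sell to a lower bidder, charge less than the second price, or defer payments. We show that none of this improves the order of the trade-off. As usual, mechanisms are assumed to be measurable.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ and every $n\ge1$ there is a number of buyers for which the following holds. Every strategyproof mechanism that is $(1-\eps,\gamma)$-competitive for second prices has $\gamma\le400/\sqrt{\ln(1/\eps)}$. This holds already for one advertiser of capacity $n$, unit weights, and one impression per page.
\end{theorem}

In particular, no constant $\gamma>0$ is achievable with $\lambda=1$ for all numbers of buyers.

\subsection{Proof of Theorem~\ref{thm:lower}}
We first show that a buyer's earlier bids have essentially no influence on what it gets.

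\begin{lemma}\label{lem:structure}
Consider a strategyproof mechanism, $T$ pages with one impression each, and a buyer $j$. Fix the bids of all other buyers. Let $x_i(z)$ be the probability that $j$ gets impression $i$ when it bids $z=(z_1,\dots,z_T)$. Let $\xi_i(s)$ be this probability when $j$ bids $0$ before $i$ and $s$ for $i$. Then $\xi_i$ is nondecreasing, and
\begin{enumerate}
\item[(a)] $\xi_i(s)\le x_i(z)\le\xi_i(s')$ whenever $s<z_i<s'$;
\item[(b)] the expected payment of $j$ is at most $\sum_i\big(z_ix_i(z)-\int_0^{z_i}\xi_i(s)\,ds\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F(z)$ be the expected utility of truthful bidding with values $z$. Strategyproofness gives $F(z')\ge F(z)+x(z)\cdot(z'-z)$. So $F$ is convex with subgradient $x$. Along a line parallel to the $i$-th axis, $x_i$ is therefore nondecreasing and integrates to the change in $F$.

Move from $0$ to $z$ by raising the coordinates in the order $T,T-1,\dots,1$. While coordinate $i$ is raised, the earlier coordinates are $0$. The later ones do not affect $x_i$, as the mechanism is online. Hence
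\[
 F(z)=F(0)+\sum_i\int_0^{z_i}\xi_i(s)\,ds .
\]
Now (a) follows because $x_i(z)$ lies between the left and right derivatives of $F$ in coordinate $i$. Part (b) follows because the payment is $z\cdot x(z)-F(z)$ and $F(0)\ge0$.
\end{proof}

We also need a bound on the benchmark. Suppose there is one advertiser, with capacity $n$ and unit weights, and one impression per page. Let $W=\sum_iw_{i,\alpha}$, and let $J$ be any set of $n$ impressions. Then $OPT$ earns at least $W+n-\sum_{i\in J}\min\{w_{i,\alpha},1\}$. As $R_A(OPT)\le n$ and $R_\alpha(OPT)\le W$, we get
\begin{equation}\label{eq:bench}
 (1-\eps)R_\alpha(OPT)+\gamma R_A(OPT)\ge(1-\eps)W+\gamma n-\sum_{i\in J}\min\{w_{i,\alpha},1\}.
\end{equation}

\paragraph{The bid distribution}
Define $\beta>0$ by $\eps=e^{-3\beta^2}$. We will show that $\gamma\le225/\beta$, which implies the theorem. We may thus assume $\beta\ge2$.

Let $\nu$ be the measure on finite sets $V\subset[1/\beta,\infty)$ that has density $\prod_{z\in V}\beta/z^2$ with respect to Lebesgue measure on increasing tuples. The sets of size $r$ have total mass $\beta^{2r}/r!$. For a large integer $M$, define a probability distribution on the sets with $1\le|V|\le M$ by
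\[
 \mu(dV)=\frac{\nu(dV)}{Z\cdot\max V},
\]
where $Z$ is the normalizing constant. We write $h$ for the largest element of $V$ and $s$ for the second largest, with $s=0$ if $|V|=1$.

The singletons contribute $\beta^3/2$ to $Z$, so $1\le\beta^3/2\le Z\le\beta e^{\beta^2}$. Hence the probability $\mu_1$ of a singleton is at least $e^{-\beta^2}$, and $\E\, h\le e^{\beta^2}$. Given the other elements of $V$, the density of $h$ is proportional to $h^{-3}$ on $h>\max\{s,1/\beta\}$. Therefore
\begin{equation}\label{eq:hs}
 \E\, h/2=\E\, s+\mu_1/\beta .
\end{equation}

We use $T=nL$ impressions, where $L=\lceil\beta/\mu_1\rceil\le2\beta e^{\beta^2}$. For $M$ large enough,
\begin{equation}\label{eq:params}
 T\mu_1/\beta\le2n,\qquad \eps\, T\,\E\, h\le n/\beta,\qquad T\cdot\mu(|V|=M)\le n/\beta .
\end{equation}
The second bound uses $2\beta^2\le e^{\beta^2}$, and the third uses $\mu(|V|=M)\le\beta^{2M+1}/M!$.

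There are $TM+1$ buyers: a group of $M$ for each impression, and one extra buyer $j^*$. Draw $V_1,\dots,V_T$ independently from $\mu$. In \emph{Scenario~I}, the elements of $V_i$ are the values of distinct buyers of group $i$ for impression $i$, and all other values are $0$.

We may assume that the mechanism treats the buyers symmetrically, since renaming them by a uniformly random permutation preserves strategyproofness and the guarantee. Fix $i$ and $V_1,\dots,V_{i-1}$. Consider a buyer who has bid $0$ so far and bids $z$ for $i$, while the positive competing bids form the set $U$ and come from other buyers who have bid $0$ so far. By symmetry, it gets $i$ with a probability $x(U,z)$ that does not depend on the names of the buyers. The function $x(U,\cdot)$ is the function $\xi_i$ of Lemma~\ref{lem:structure} for this buyer.

For $z\in V$ put $x_z=x(V\setminus\{z\},z)$, and define
\[
 \Delta_i(V)=h-\sum_{z\in V}x_z\,\frac{z^2}{h}.
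\]
Since $\sum_{z\in V}x_z\le1$, we have
\begin{equation}\label{eq:Delta}
 \Delta_i(V)\ge(1-x_h)\,\frac{h^2-s^2}{h}\ge(1-x_h)(h-s)\ge0 .
\end{equation}
So $\Delta_i$ measures how far the mechanism is from always selling to the highest bidder. Let $\Delta=\sum_i\E\,\Delta_i(V_i)$, where the expectation is over $V_1,\dots,V_i$.

\begin{lemma}\label{lem:I}
$\Delta\le10n$.
\end{lemma}
\begin{proof}
We compute virtual values as in~\cite{Myerson}. By Lemma~\ref{lem:structure}(b), a buyer who bids $z$ against the set $U$ in Scenario~I pays at most $z\,x(U,z)-\int_{1/\beta}^zx(U,t)\,dt$. Buyers without a positive value pay at most $0$.

Summing over $z\in V$ and integrating over $\mu$ is the same as integrating over the pairs $(U,z)$ with $|U|<M$ and $z\ge1/\beta$ against $\nu(dU)f(z)\,dz/Z$, where
\[
 f(z)=\frac{\beta}{z^2\,\max(U\cup\{z\})}.
\]
By Fubini's theorem we may replace the bound on the payment by $x(U,z)\varphi(z)$, where $\varphi(z)=z-\int_z^\infty f(t)\,dt/f(z)$. If $z$ is the largest bid, the integral is $\beta/(2z^2)$. If the largest bid is $h>z$, it is $\beta/(hz)-\beta/(2h^2)$. In both cases $\varphi(z)=z^2/(2h)$.

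Thus group $i$ pays at most $\E\,(h-\Delta_i)/2$ in expectation. The contract yields at most $n$. By~\eqref{eq:hs} and~\eqref{eq:params}, the expected revenue in Scenario~I is at most $T\,\E\, s+3n-\Delta/2$. By~\eqref{eq:bench} and~\eqref{eq:params}, it is at least $(1-\eps)T\,\E\, s-n\ge T\,\E\, s-2n$.
\end{proof}

\emph{Scenario~II} differs from Scenario~I only in the values of $j^*$. Its value for $i$ is $2\max V_i$ if $\max V_i<1$ and $|V_i|<M$, and it is $\max V_i$ otherwise. The second price of $i$ is now $\max V_i$. The mechanism has to treat $j^*$ like a buyer who bids for the first time, and so it can gain little beyond the second prices.

\begin{lemma}\label{lem:II}
The expected revenue in Scenario~II is at most $T\,\E\, h+(22\Delta+n)/\beta$.
\end{lemma}
\begin{proof}
Fix $i$ and $V_1,\dots,V_{i-1}$, and write $U=V_i$ and $u=\max U$. Let $v$ be the value of $j^*$ for $i$, and let $x^*$ be the probability that $j^*$ gets $i$. The other buyers pay at most their values in expectation, and the advertiser pays at most $1$ per impression. By Lemma~\ref{lem:structure}(b), the revenue is at most the sum over $i$ of
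\[
 P_i=v\,x^*-\int_0^vx(U,z)\,dz+(1-x^*)\max\{u,1\}.
\]
We distinguish three cases.
\begin{enumerate}
\item If $|U|=M$, then $P_i\le u+1$.
\item If $|U|<M$ and $u\ge1$, then $P_i\le u-\int_{1/\beta}^ux(U,z)\,dz$.
\item If $|U|<M$ and $u<1$, then $v=2u$. Lemma~\ref{lem:structure}(a) gives $1-x^*\le1-x(U,z)$ for all $z<2u$. Averaging this with the density $2(z-u)/u^2$ on $[u,2u]$, and using $vx^*\le2u$, we get
\[
 P_i\le u-\int_{1/\beta}^ux(U,z)\,dz+\int_u^{2u}\Big(1+\frac{2(z-u)}{u^2}\Big)\big(1-x(U,z)\big)\,dz .
\]
\end{enumerate}
We take the expectation over $U$ and rewrite the integrals in terms of $V=U\cup\{z\}$. By the definition of $\mu$, the measure $\mu(dU)\,dz$ becomes $\frac{hz^2}{\beta u}\,\mu(dV)$, summed over $z\in V$. For $z<u$ we have $u=h$, and the factor is $z^2/\beta$. For $z>u$ we have $z=h$ and $u=s$, and the factor is $h^3/(\beta s)$. Hence
\[
 \E\, P_i\le\E\, h+\mu(|V|=M)+\frac1\beta\int Q(V)\,\mu(dV),
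\]
where
\[
 Q(V)=\mathbf 1[s<1,\ h\le2s]\;(1-x_h)\,\frac{h^3}{s}\Big(1+\frac{2(h-s)}{s^2}\Big)-\sum_{z\in V\setminus\{h\}}x_zz^2 .
\]
If the indicator is $0$, then $Q(V)\le0\le\Delta_i(V)$. Otherwise $h<2$ and $h/s\le2$, so~\eqref{eq:Delta} gives
\[
 Q(V)=h\,\Delta_i(V)+(1-x_h)(h-s)\Big(\frac{h^2}{s}+\frac{2h^3}{s^3}\Big)\le(2+4+16)\,\Delta_i(V).
\]
Now average over $V_1,\dots,V_{i-1}$, sum over $i$, and use~\eqref{eq:params}.
\end{proof}

It remains to evaluate the benchmark in Scenario~II. Split the impressions into $n$ blocks of length $L$. Let $J$ contain from each block the first impression with $|V_i|=1$, or an arbitrary one if there is none. The latter happens with probability $(1-\mu_1)^L\le e^{-\beta}\le1/\beta$. A singleton has expected value $2/\beta$, so the sum over $J$ in~\eqref{eq:bench} has expectation at most $3n/\beta$.

By~\eqref{eq:bench} and~\eqref{eq:params}, the expected revenue is at least $T\,\E\, h+\gamma n-4n/\beta$. By Lemmas~\ref{lem:I} and~\ref{lem:II}, it is at most $T\,\E\, h+221n/\beta$. Thus $\gamma\le225/\beta$, which proves Theorem~\ref{thm:lower}.

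\section{A Mechanism for Welfare}\label{sec:welfare}
A guarantee for welfare is demanding even when there is only one buyer, and then there are no competing bids to learn from. Accordingly, the reserve prices of Algorithm~\ref{alg:welfare} do not depend on any bids. Let $0<\eps\le1/64$ and $\delta=\eps^{1/3}$.

\begin{algorithm}[t]
\caption{}\label{alg:welfare}
\smallskip
For each impression $i$:
\begin{enumerate}
\item Compute $m_i=m_i(y)$.
\item Choose the reserve $\infty$ with probability $\eps$, the reserve $\delta m_i$ with probability $\delta$, and the reserve $0$ otherwise. Offer the highest bidder the maximum of the reserve and $v_i^{(2)}$.
\item Independently, set $y_i=0$ with probability $4\delta^2$, and $y_i=\infty$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:welfare}
Let $0<\eps\le1/64$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:welfare} is strategyproof and $(1-\eps,\eps^{1/3}/11)$-competitive for welfare.
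\item[(b)] Every strategyproof mechanism that is $(1-\eps,\gamma)$-competitive for welfare has $\gamma\le7\eps^{1/3}$. This holds already for one buyer, one advertiser of any capacity $n$, unit weights, and one impression per page.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $W=\sum_iv_i^{(1)}$. We have $q_i=\eps+\delta$ if $v_i^{(1)}<\delta m_i$, and $q_i=\eps$ otherwise. In both cases the value lost by keeping $i$ satisfies
\[
 q_iv_i^{(1)}\le\eps v_i^{(1)}+\delta\, q_ig_i+\delta^2(m_i-g_i)^+ .
\]
The last term equals $\frac14\E_i(m_i-\max\{y_i,g_i\})^+$, and $\delta\le1/4$. By~\eqref{eq:G} and Lemma~\ref{lem:main}(c), the expected welfare is at least $(1-\eps)W+\frac12\E\, G$.

For the sums in Lemma~\ref{lem:main}(d) we have
\[
 \E_i(\min\{m_i,g_i\}-y_i)^+\le4\delta^2g_i\le\frac4\delta\,q_ig_i,
 \qquad
 \min\{m_i,g_i\}\le\frac{v_i^{(1)}+q_ig_i}{\delta}.
\]
Hence $\delta R_A(OPT)\le(5+\delta)\,\E\, G+\sum_{i\in\IA}v_i^{(1)}$. Dividing by $11$ gives
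\[
 \frac{\delta}{11}\,R_A(OPT)\le\tfrac12\E\, G+(1-\eps)\sum_{i\in\IA}v_i^{(1)},
\]
and the claim follows.

(b) Take $T=n\lceil\delta^{-2}\rceil$ impressions. Choose $z\in[\delta,2\delta]$ at which all the monotone functions $\xi_i$ of Lemma~\ref{lem:structure} are continuous. Whenever the buyer bids $z$ for $i$, the impression remains unsold with probability $p_i=1-\xi_i(z)$, regardless of its other bids.

First let all values be $z$. The expected welfare is at most $n+z(T-\sum_ip_i)$. By~\eqref{eq:bench} it is at least $(1-\eps)zT-zn$. So $\sum_ip_i\le n/z+n+\eps T$. The set $J$ of the $n$ impressions with the smallest $p_i$ thus satisfies $\sum_{i\in J}p_i\le n(\delta+\delta^2+\delta^3)\le3\delta n$.

Now let the values be $z$ on $J$ and $1$ elsewhere, with total $W\le T\le2n/\delta^2$. The expected welfare is at most $W+3\delta n$. By~\eqref{eq:bench} it is at least $(1-\eps)W+\gamma n-zn\ge W+\gamma n-4\delta n$. Hence $\gamma\le7\delta$.
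\end{proof}

\section{A Mechanism Exploiting High Competition}\label{sec:thick}
For $k$-th prices with large $k$ we can also recover the constants $c_a$. We use the multi-slot algorithm of~\cite{DH} (Algorithm~4 there) as a black box. It is deterministic and is given the exchange values $w_{i,\alpha}$ of each page on arrival. It earns at least
\begin{equation}\label{eq:anyO}
 R_\alpha(O)+\sum_{a\in A}c_aR_a(O)\qquad\text{for every feasible assignment }O.
\end{equation}
Theorem~3 of~\cite{DH} states this for $O=OPT$. Its proof uses only that $O$ is one of the assignments over which the algorithm maximizes on each page, so it applies to every $O$.

Algorithm~\ref{alg:thick} feeds this algorithm with the bids of a random sample of the buyers. Some of the resulting sales will not find a buyer. The coefficient $1$ in~\eqref{eq:anyO} allows us to cancel these sales exactly, however high their prices are.

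\begin{algorithm}[t]
\caption{}\label{alg:thick}
\smallskip
\begin{enumerate}
\item Make each buyer an \emph{observer} independently with probability $1/2$. Observers get nothing and pay nothing. Let $r=\lceil k/5\rceil$.
\item When a page arrives:
\begin{enumerate}
\item For each of its impressions $i$, let $\hat w_i$ be the $r$-th highest bid of an observer, or $0$ if there are fewer than $r$ observers.
\item Assign the page by the algorithm of~\cite{DH}, with exchange values $\hat w_i$.
\item For each $i$ sent to the exchange, run a second-price auction with reserve $\hat w_i$ among the non-observers. Discard $i$ if it is not sold.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:thick}
For every $k\ge5$, Algorithm~\ref{alg:thick} is strategyproof. With $OPT$ defined by $k$-th prices, its expected revenue is at least
\[
 \big(1-2^{1-k/5}\big)\Big(R_\alpha(OPT)+\sum_{a\in A}c_aR_a(OPT)\Big).
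\]
\end{theorem}
\begin{proof}
The set of auctioned impressions and their reserves do not depend on the bids of the non-observers. So the mechanism is strategyproof for every choice of the observers.

Call $i$ \emph{void} if $\hat w_i>0$ and no non-observer bids at least $\hat w_i$. The revenue is at least that of the simulated algorithm minus $\sum_{i\text{ void}}\hat w_i$. Let $O$ be obtained from $OPT$ by sending all void impressions to the exchange. Apply~\eqref{eq:anyO} to $O$, with the exchange values $\hat w_i$. The void terms cancel, and the revenue is at least
\[
 \sum_{i\notin\IA,\ i\text{ not void}}\hat w_i+\sum_{a\in A}c_aR_a(O).
\]
Rank the bidders for $i$, breaking ties in a fixed order. If $i$ is void, then its $r$ highest bidders are all observers. This has probability at most $2^{-k/5}$, so $\E\, R_a(O)\ge(1-2^{-k/5})R_a(OPT)$.

If $\hat w_i<v_i^{(k)}$, then fewer than $k/5$ of the $k$ highest bidders are observers. By Hoeffding's inequality this has probability at most $e^{-0.18k}\le2^{-k/5}$. Thus each $i\notin\IA$ contributes at least $(1-2^{1-k/5})v_i^{(k)}$ in expectation.
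\end{proof}

\section{A 1-Slot Mechanism for Large Contracts}\label{sec:plain}
We finally turn to the ordinary competitive ratio, where $\lambda=\gamma$. For large contracts the cost of strategyproofness is then small. In this section each page has one impression. Let $\lambda=2-\sqrt2$, so that $\lambda^2=2(1-\lambda)^2$. For $a\in A$ and $N=0,1,\dots$ define
\[
 \zeta_a=1-\frac1{2\sqrt{n_a}},\qquad u_a(N)=\zeta_a\Big(\lambda-(1-\lambda)\frac{N+1}{n_a}\Big)^+ .
\]
Comparing the sum with an integral gives $\sum_Nu_a(N)\le\zeta_an_a\lambda^2/(2-2\lambda)=\zeta_a(1-\lambda)n_a$.

\begin{algorithm}[t]
\caption{}\label{alg:plain}
\smallskip
For each impression $i$:
\begin{enumerate}
\item Let $N_a(\ell)$ count the earlier impressions $t$ \emph{earmarked} for $a$, sold or not, with $w_{t,a}\ge\ell$.
\item Compute $b_i=\max_{a\in A}\int_0^{w_{i,a}}u_a(N_a(\ell))\,d\ell$, and earmark $i$ for a maximizer.
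\item Run a second-price auction. Its reserve is $b_i/\lambda$ with probability $\lambda$, and $\infty$ otherwise. If $i$ is not sold, assign it as earmarked.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:plain}
With one impression per page, Algorithm~\ref{alg:plain} is strategyproof. Both its expected revenue, for second prices, and its expected welfare, for first prices, are at least
\[
 (2-\sqrt2)\,R_\alpha(OPT)+\sum_{a\in A}\big(2-\sqrt2-2/\sqrt{n_a}\big)R_a(OPT).
\]
\end{theorem}
\begin{proof}
The reserves do not depend on the bids, which gives strategyproofness. Call $i$ \emph{low} if $v_i^{(1)}<b_i/\lambda$. Low impressions are always kept, and the others are kept independently with probability $1-\lambda$. For either objective, the auction of $i$ contributes in expectation $\max\{b_i,\lambda w_{i,\alpha}\}$, minus $b_i$ if $i$ is low.

Fix $a$ and a level $\ell>0$, and drop the index $a$. Let $N$ be the final value of $N_a(\ell)$. Among these $N$ impressions let $K$ be the number that are kept, and let $\bar K=\E\, K$. We claim that $\E\min\{n,K\}\ge\zeta\min\{n,\bar K\}$. By lowering the probabilities we may assume $\bar K\le n$. The variance of $K$ is at most $\bar K$, so
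\[
 \E\,(K-n)^+\le\frac{\sqrt{\bar K+(n-\bar K)^2}-(n-\bar K)}2\le\frac{\bar K}{2(\sqrt{\bar K}+n-\bar K)}\le\frac{\bar K}{2\sqrt n},
\]
which proves the claim.

Let $P$ be the sum of the integrands $u(N_a(\ell))$ in $b_i$ over the low impressions among these $N$, and let $\pi_a(\ell)=\E\min\{n,K\}-P$. The expected objective equals
\[
 \sum_i\max\{b_i,\lambda w_{i,\alpha}\}+\sum_{a\in A}\int_0^\infty\pi_a(\ell)\,d\ell .
\]
We have $P\le\zeta(1-\lambda)n$. As $u\le\zeta\lambda$, we also have $\zeta\bar K-P\ge\zeta(1-\lambda)N$. Hence $\pi_a(\ell)\ge\zeta\min\{\lambda n,(1-\lambda)N\}\ge0$, and so
\[
 \pi_a(\ell)+n\,u(N)\ge\zeta(\lambda n-1).
\]
Suppose $a$ pays for $t\le n$ impressions of weight at least $\ell$ in $OPT$. Since $u$ is nonincreasing, each of them has $b_i\ge\int_0^{w_{i,a}}u(N_a(\ell'))\,d\ell'$ with the final counts. Level $\ell$ of advertiser $a$ therefore contributes at least
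\[
 \pi_a(\ell)+t\,u(N)\ge\frac tn\,\zeta(\lambda n-1)\ge t\,(\lambda-2/\sqrt n).
\]
Integrate over $\ell$, sum over $a$, and add $\lambda w_{i,\alpha}$ for each impression that $OPT$ sells.
\end{proof}

No online algorithm has a competitive ratio above $1-1/e$, even for large contracts and without an exchange~\cite{MSVV,FKMMP}. We leave open the exact ratio of strategyproof mechanisms between $2-\sqrt2$ and $1-1/e$. We also do not know how far the constant $1/4$ in Theorem~\ref{thm:third} can be raised.

\end{document}
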